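# When do kernel PCA preimages denoise multivariate extremes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heavy-tailed factor models, the directions of the observations that exceed a level $u$ form clusters of width $1/u$. We determine what kernel PCA preimages do inside such a cluster. For the exponential kernel and a vanishing eigenvalue cutoff, there is a sharp transition when the cutoff is of order $1/u$. Above this order the cluster collapses onto its spatial median, and below it the preimages reproduce the noise. At the transition the preimage map converges to one built from Lévy's Brownian kernel. No eigengap or moment condition is needed, and the rest of the spectral measure is arbitrary. With a fixed number of components, the limits are geometric quantiles. In contrast, the Gaussian kernel with a vanishing cutoff does not contract the cluster at all once the spectral measure has an absolutely continuous part. In a contaminated linear factor model in $\mathbb R^d$ with enough extremes, the critical number of components is of order $u^{(d-1)/d}$.

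## 1. Introduction

The joint occurrence of rare events is described by the spectral measure, the limit law of the direction of a random vector whose norm is large. Only a small part of a sample is informative about this measure, so methods that find simple structure in it are valuable. Examples include principal components (Cooley and Thibaud, 2019; Drees and Sabourin, 2021) and clustering (Janßen and Wan, 2020; Avella Medina et al., 2021).

Kernel PCA embeds the data in a function space and keeps a few principal components there. Mika et al. (1998) proposed to denoise a point by replacing it with a preimage of its projection. Much subsequent work concerns the construction of preimages; see Honeine and Richard (2011) and N'konzi and Klus (2026). The statistical theory mostly concerns eigenspaces and reconstruction errors in the function space (Zwald and Blanchard, 2005; Blanchard et al., 2007).

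Avella Medina, Davis and Samorodnitsky (2022) introduced preimages as a denoising tool for extremes. In their linear factor model, the extremes above a level $u_n$ lie at distances of order $1/u_n$ from the atoms of the spectral measure. They find how fast the kernel matrix approaches its noiseless version and combine this with the Davis–Kahan theorem. They also study, by simulation, a model with a continuous contamination. The perturbation they measure is itself caused by the scatter of order $1/u_n$, so a basic question remains. *Are the preimages more concentrated than the extremes from which they were computed, and if so, where do they go?*

We answer this by finding the limit of the preimage map at the scale $1/u_n$, for the kernels $\exp(-\gamma\|x\|^\theta)$. Suppose that the eigenvalues above a cutoff $t_n\to0$ are retained. If $\theta\le1$ and $u_n^\theta t_n\to\infty$, the whole cluster is sent to its centre, which for $\theta=1$ is its spatial median. If $\theta<2$ and $u_n^\theta t_n\to0$, its points are returned unchanged to first order. At the critical order there is a limit map that depends on the cluster alone. The first statement fails for every $\theta>1$. For a fixed number of components and $\theta=1$, an open set of directions is sent to the geometric quantiles of the cluster, with an explicit index.

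For the factor model we turn these conditions into conditions on the number $m_n$ of components. With the exponential kernel and contamination, the transition occurs at $m_n\asymp u_n^{(d-1)/d}$, provided the number of extremes is at least of that order. Without contamination the tail index $\alpha$ matters. Any fixed overestimate of the number of factors is harmless if $\alpha<1$, whereas any $m_n\to\infty$ destroys the denoising if $\alpha>1$.

The closest precedent for our critical limit is the flat limit of Barthelmé and Usevich (2021). They shrink a fixed finite configuration to a point and show that, for the exponential kernel, the small eigenvalues and their eigenvectors come from the centred distance matrix. Alvarez (2026) studies the large bandwidth limit of Gaussian kernel PCA. In our problem only part of a growing sample shrinks. The other part may contribute a diverging number of retained eigenvalues, and heavy tails may make the limit operator unbounded. We handle this through convergence of quadratic forms, following the idea of Mosco (1994). Geometric quantiles were developed by Chaudhuri (1996) and Koltchinskii (1997). That a nonsmooth criterion can give an exact fit on an open set of inputs is known from Nikolova (2002). We are not aware of earlier limit theorems for preimages at the scale of the noise in this setting.

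Section 2 fixes the notation. Section 3 contains the general results, and Section 4 applies them to factor models. Section 5 comments on their use and scope. All theorems but the first are proved in the Appendix.

## 2. Background on kernel PCA and clusters of extremes

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, $d\ge2$, and let
$$R(x)=\exp(-\gamma\|x\|^\theta),\qquad \gamma>0,\quad 0<\theta\le2 .$$
The exponential and Gaussian kernels correspond to $\theta=1$ and $\theta=2$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $R$ on $\mathbb R^d$, with feature map $\phi(x)=R(\cdot-x)$. With $\kappa=2^{-\theta}(1-e^{-2^\theta\gamma})$,
$$\kappa\|v-w\|^\theta\le 1-R(v-w)=\tfrac12\|\phi(v)-\phi(w)\|^2\le\gamma\|v-w\|^\theta,\qquad v,w\in\mathbb S. \tag{1}$$

The function $R$ is the Fourier transform of a continuous, strictly positive stable density $\rho$. Hence the map $\eta\mapsto\int\phi\,d\eta$ is injective on finite signed measures. For $\theta<2$, Theorem 2.1 of Blumenthal and Getoor (1960) gives
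$$\rho(\omega)\sim\rho_\infty(\omega):=c\|\omega\|^{-d-\theta},\qquad \|\omega\|\to\infty, \tag{2}$$
where $c$ is such that $\int(1-\cos\langle\omega,x\rangle)\rho_\infty(\omega)\,d\omega=\gamma\|x\|^\theta$. In that case $\mathcal H$ is the Sobolev space of order $(d+\theta)/2$, with an equivalent norm.

Let $\Gamma_n$ be the empirical distribution of the directions of the extremes. Its covariance operator is $\mathscr C_nh=\int h(y)\phi(y)\,\Gamma_n(dy)$, with eigenvalues $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$ and orthonormal eigenfunctions $\varphi_{n,j}$. Let $P_n$ be the orthogonal projection onto the first $m_n$ eigenfunctions, and let $Q_n=I-P_n$. Ties are broken arbitrarily, and $m_n$ is reduced to the rank of $\mathscr C_n$ if it exceeds it. A *cutoff* is any $t_n>0$ with
$$\lambda_{n,m_n+1}\le t_n\le\lambda_{n,m_n}.$$
The set of preimages of $w\in\mathbb S$ is
$$T_n(w)=\operatorname*{argmin}_{v\in\mathbb S}\|\phi(v)-P_n\phi(w)\|=\operatorname*{argmax}_{v\in\mathbb S}\,(P_n\phi(w))(v).$$
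The formulas in Avella Medina et al. (2022) weight each component by its eigenvalue, that is, they use $\mathscr C_nP_n$ in place of $P_n$. We denote that version by $T_n^*$ and treat it in Theorem 2.

**Definition 1.** Let $u_n\to\infty$ and $\Gamma_n\Rightarrow\Gamma$. There is a *cluster at $s$* with shape $\nu$, a probability measure on $\mathbb R^d$, if $\mu:=\Gamma(\{s\})>0$ and
$$\int F(u_n(y-s))\,\Gamma_n(dy)\to\mu\int F\,d\nu\qquad\text{for all }F\in C_c(\mathbb R^d).$$

The shape is carried by the tangent space $E=s^\perp$. We write $\Pi$ for the orthogonal projection onto $E$ and $S$ for a random vector with law $\nu$. For radii $r_n\to0$ with $u_nr_n\to\infty$, put
$$B_n=\{y\in\mathbb S:\|y-s\|\le r_n\},\qquad A_{n,\delta}=\{y\in\mathbb S:r_n<\|y-s\|\le\delta\}.$$
Let $\nu_n$ be the image of $\Gamma_n(\cdot\mid B_n)$ under $y\mapsto u_n(y-s)$. The limit in Definition 1 gives $\liminf\Gamma_n(B_n)\ge\mu$, and weak convergence gives $\lim_{\delta\to0}\limsup_n\Gamma_n(B_n\cup A_{n,\delta})\le\mu$. Therefore
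$$\Gamma_n(B_n)\to\mu,\qquad \nu_n\Rightarrow\nu,\qquad \lim_{\delta\to0}\limsup_{n\to\infty}\Gamma_n(A_{n,\delta})=0. \tag{3}$$

If $\theta\le1$ or $\mathbb E\|S\|^\theta<\infty$, define
$$\Lambda(z)=\mathbb E\bigl(\|z-S\|^\theta-\|S\|^\theta\bigr),\qquad \mathcal M=\operatorname*{argmin}_{z\in E}\Lambda(z).$$
For $\theta=1$, $\mathcal M$ is the set of spatial medians. It is a single point if $\nu$ is not carried by a line, or if its support is connected. For $\theta=1$ and $\beta\in E$ with $\|\beta\|<1$, the minimizers of $\Lambda(z)-\langle\beta,z\rangle$ over $E$ form the *geometric quantile* $\mathcal M(\beta)$.

**Definition 2.** The cluster *collapses* if, for every $M>0$,
$$\sup\bigl\{\operatorname{dist}(u_n(v-s),\mathcal M):\ v\in T_n(w),\ u_n\|w-s\|\le M\bigr\}\to0 .$$
It is *reproduced* if, for every $M>0$,
$$\int_{u_n\|w-s\|\le M}\min\Bigl\{1,\sup_{v\in T_n(w)}u_n\|v-w\|\Bigr\}\,\Gamma_n(dw)\to0 .$$

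Section 3 is deterministic. If its hypotheses hold in probability, then so do its conclusions, by passing to almost surely convergent subsequences. Dependent observations and data-driven choices of $m_n$ are therefore allowed.

## 3. Kernel PCA preimages inside a cluster

In Theorems 1–4 we assume that there is a cluster at $s$. Nothing is assumed about the rest of $\Gamma$. Let $\mathscr C$ be the covariance operator of $\Gamma$, with eigenvalues $\lambda_j$ and eigenfunctions $\varphi_j$. The squared Hilbert–Schmidt norm of $\mathscr C_n-\mathscr C$ is the integral of $R(y-y')^2$ against $(\Gamma_n-\Gamma)^{\otimes2}$, so it tends to zero.

### 3.1 Collapse onto the median

**Theorem 1.** *Let $\theta\le1$, $t_n\to0$ and $u_n^\theta t_n\to\infty$. Then the cluster collapses. More precisely, if $u_nr_n\to\infty$ and $r_n^\theta=o(t_n)$, then*
$$\sup_{w\in B_n}\ \sup_{v\in T_n(w)}\operatorname{dist}\bigl(u_n(v-s),\mathcal M\bigr)\to0 .$$

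The idea is that $P_n\phi(w)$ is close, in a Hölder seminorm, to the mean feature of the cluster,
$$\bar\phi_n=\int\phi(y)\,\Gamma_n(dy\mid B_n).$$
Write $[f]=\sup_{v\ne v'}|f(v)-f(v')|/\|v-v'\|^\theta$. For $\theta\le1$ we have $[\phi(y)]\le\gamma$.

**Lemma 1.** *Let $\theta\le1$, $v_n\in\mathbb S$ and $z_n=u_n(v_n-s)$.*

*(a) If $z_n\to z$, then $u_n^\theta(\bar\phi_n(s)-\bar\phi_n(v_n))\to\gamma\Lambda(z)$.*

*(b) If $\|z_n\|\to\infty$, then $\bar\phi_n(s)-\bar\phi_n(v_n)=1-R(v_n-s)+o(\|v_n-s\|^\theta)$.*

*Proof.* We have
$$\bar\phi_n(s)-\bar\phi_n(v_n)=\int\bigl\{R(x/u_n)-R((z_n-x)/u_n)\bigr\}\,\nu_n(dx).$$
In (a), $u_n^\theta$ times the integrand is bounded by $\gamma\|z_n\|^\theta$ and converges locally uniformly to $\gamma(\|z-x\|^\theta-\|x\|^\theta)$. Now use $\nu_n\Rightarrow\nu$. In (b), the integrand differs from $1-R(z_n/u_n)$ by at most $2\gamma u_n^{-\theta}\min(\|x\|,\|z_n\|)^\theta$. Divide by $u_n^{-\theta}\|z_n\|^\theta$ and use the tightness of $(\nu_n)$. $\square$

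*Proof of Theorem 1.* Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ refer to $L^2(\Gamma_n)$, and put $U_ng=\int g\phi\,d\Gamma_n$. Then
$$[U_ng]\le\gamma\int|g|\,d\Gamma_n\le\gamma\|g\|_n. \tag{4}$$
The functions $e_j=\lambda_{n,j}^{-1/2}\varphi_{n,j}$ with $\lambda_{n,j}>0$ form an orthonormal basis of $L^2(\Gamma_n)$, and $U_ne_j=\lambda_{n,j}e_j$. Let $\tilde Q_n$ be the orthogonal projection of $L^2(\Gamma_n)$ onto the span of the $e_j$ with $j>m_n$. For $h\in\mathcal H$ and $g\in L^2(\Gamma_n)$,
$$P_nh=U_n\sum_{j\le m_n}\lambda_{n,j}^{-1}\langle h,e_j\rangle_ne_j,\qquad Q_nU_ng=U_n\tilde Q_ng,\qquad \|\tilde Q_nh\|_n^2\le t_n\|h\|^2. \tag{5}$$

For $w\in B_n$, the function $\phi(w)-\bar\phi_n$ is bounded by $\gamma(2r_n)^\theta$. Hence (4) and (5) give
$$[P_n(\phi(w)-\bar\phi_n)]\le\gamma^2(2r_n)^\theta/t_n\to0 .$$
Next, take a smooth $h_\delta$ with values in $[0,1]$ that equals $1$ near $s$ and vanishes at distances above $\delta$. It belongs to $\mathcal H$. Since $\bar\phi_n=U_n\mathbf 1_{B_n}/\Gamma_n(B_n)$, for large $n$ we have
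$$[Q_n\bar\phi_n]\le\frac{\gamma\|\tilde Q_n\mathbf 1_{B_n}\|_n}{\Gamma_n(B_n)}\le\frac{\gamma}{\Gamma_n(B_n)}\Bigl(t_n^{1/2}\|h_\delta\|+\Gamma_n(A_{n,\delta})^{1/2}\Bigr).$$
Let $n\to\infty$ and then $\delta\to0$, using (3). As $P_n\phi(w)-\bar\phi_n=P_n(\phi(w)-\bar\phi_n)-Q_n\bar\phi_n$, we obtain
$$\sup_{w\in B_n}\,[P_n\phi(w)-\bar\phi_n]\to0. \tag{6}$$

Now take $w_n\in B_n$, $v_n\in T_n(w_n)$ and $z_n=u_n(v_n-s)$. Comparing $v_n$ with the competitor $s$ and using (6) gives $\bar\phi_n(s)-\bar\phi_n(v_n)\le o(\|v_n-s\|^\theta)$. By Lemma 1(b) and (1), $(z_n)$ is bounded. For $z'\in E$, the competitors
$$v_n'=(s+z'/u_n)/\|s+z'/u_n\| \tag{7}$$
satisfy $u_n(v_n'-s)\to z'$. By (6) and Lemma 1(a), every limit point $z$ of $(z_n)$ satisfies $\Lambda(z)\le\Lambda(z')$. Thus $z\in\mathcal M$. $\square$

### 3.2 A fixed number of components, and weighted components

When the number of components is fixed, the rest of the spectral measure pulls on the preimage. For $\theta=1$ the cusp of the kernel absorbs a moderate pull, which then only selects a quantile of the cluster. We consider three cases, each with its own weight function $g_w$. In the first two, $m_n=m$ is fixed and $\lambda_m>\lambda_{m+1}$.

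- (a) The map $T_n$, with $g_w=\sum_{j\le m}\lambda_j^{-1}\varphi_j(w)\varphi_j$.
- (b) The map $T_n^*$, with $g_w=\sum_{j\le m}\varphi_j(w)\varphi_j$.
- (c) The map $T_n^*$ with any cutoff $t_n\to0$, and $g_w=\phi(w)$.

The population criterion is $f_w=\int g_w\phi\,d\Gamma$. Define the *basin* of $s$ and the *pull* by
$$W=\Bigl\{w\in\mathbb S:\inf_{v\in\mathbb S\setminus\{s\}}\frac{f_w(s)-f_w(v)}{\|v-s\|}>0\Bigr\},\qquad b(w)=\int_{y\ne s}\frac{\Pi y}{\|y-s\|}R(y-s)g_w(y)\,\Gamma(dy).$$

**Theorem 2.** *Let $\theta=1$.*

*(i) In each case $W$ is open in $\mathbb S$, and $\|b(w)\|<\mu g_w(s)$ on $W$. If $w_n\to w\in W$ and $v_n$ is a preimage of $w_n$, then*
$$\operatorname{dist}\Bigl(u_n(v_n-s),\ \mathcal M\Bigl(\frac{b(w)}{\mu g_w(s)}\Bigr)\Bigr)\to0 .$$

*(ii) In case (a), $s\in W$ whenever $1/\mu-g_s(s)<(\kappa/\gamma)^2$, and the left side decreases to zero as $m$ increases to the rank of $\mathscr C$. In case (c), $s\in W$ whenever $\gamma\int_{y\ne s}R(y-s)\,\Gamma(dy)<\kappa\mu$.*

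Thus finitely many components locate any atom that carries a cluster to within $O(1/u_n)$, however heavy the contamination. This rate does not depend on how slowly the eigenfunctions converge.

### 3.3 The critical cutoff

Let $\theta<2$. Let $\mathcal B$ be the RKHS on $\mathbb R^d$ of Lévy's fractional Brownian kernel
$$\gamma\bigl(\|x\|^\theta+\|z\|^\theta-\|x-z\|^\theta\bigr),$$
with feature map $\xi$. The quadratic form $\mathcal E(f)=\mu\operatorname{Var}f(S)$ on $\mathcal B\cap L^2(\nu)$ is closed and densely defined (Lemma 2 in the Appendix). Let $D\ge0$ be the associated self-adjoint operator, which may be unbounded. Let $\mathcal B_\tau$ be its spectral subspace for $[0,\tau]$. On $\mathcal B_\tau$ the functional $f\mapsto f(x)-\mathbb Ef(S)$ is bounded, by the same lemma. We denote its representer by $\xi_\tau(x)$.

**Theorem 3.** *Let $\theta<2$ and $u_n^\theta t_n\to\tau\in[0,\infty)$. Suppose that $w_n\in\mathbb S$, $u_n(w_n-s)\to x$ and $v_n\in T_n(w_n)$.*

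*(i) If $\tau>0$ is not an eigenvalue of $D$, then $u_n(v_n-s)$ is bounded and all its limit points belong to*
$$\mathcal T_\tau(x)=\operatorname*{argmin}_{z\in E}\bigl\{\gamma\|z-x\|^\theta+\langle\xi_\tau(x),\xi_\tau(z)\rangle_{\mathcal B}\bigr\}.$$

*(ii) If $\tau=0$ and $x\in\operatorname{supp}\nu$, then $u_n(v_n-s)\to x$. In particular, the cluster is reproduced when $\tau=0$.*

The limit depends on the data only through $\mu$ and $\nu$. It has a simpler form when $\mathbb E\|S\|^\theta<\infty$. Then $D$ is $\mu$ times the centred covariance operator of $\xi(S)$. Let $\tau_j$ be its eigenvalues, and let $\psi_j$ be its orthonormal eigenfunctions with their $\nu$-means subtracted. Up to a term not depending on $z$,
$$\langle\xi(x)-\mathbb E\xi(S),\,\xi(z)-\mathbb E\xi(S)\rangle_{\mathcal B}=\gamma\Lambda(z)-\gamma\|z-x\|^\theta .$$
Removing the components with $\tau_j>\tau$ gives
$$\mathcal T_\tau(x)=\operatorname*{argmin}_{z\in E}\Bigl\{\gamma\Lambda(z)-\sum_{\tau_j>\tau}\psi_j(x)\psi_j(z)\Bigr\}. \tag{8}$$
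This is the preimage map of *centred* kernel PCA of $\nu$ with the Brownian kernel, although no centring was applied to the data. It equals $\mathcal M$ when $\tau>\tau_1$.

**Example 1.** Take $d=2$, $\theta=1$ and $\nu$ uniform on $[0,1]\subset E\cong\mathbb R$. The cosine expansion of centred Brownian motion gives $\tau_j=2\gamma\mu/(j\pi)^2$ and $\psi_j(x)=2\sqrt\gamma\cos(j\pi x)/(j\pi)$ on $[0,1]$. For $\tau>\tau_1$ everything is sent to $1/2$. For $\tau_2<\tau<\tau_1$, a point $x\in[0,1]$ is sent to the unique $z\in(0,1)$ with
$$\frac{1-2z}{\sin\pi z}=\frac4\pi\cos\pi x .$$
The range is approximately $[0.17,0.83]$, so the cluster is contracted but does not collapse.

### 3.4 Smoother kernels

For the Gaussian kernel, the preimage map is locally affine whatever the vanishing cutoff.

**Theorem 4.** *Let $\theta=2$ and $t_n\to0$. There are symmetric operators $0\le J_n\le I$ on $E$ such that, for all $w_n,w_n'\to s$, $v_n\in T_n(w_n)$ and $v_n'\in T_n(w_n')$,*
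$$v_n-v_n'=J_n\Pi(w_n-w_n')+o(\|w_n-w_n'\|).$$
*For $x\in E$ and $y\in\operatorname{supp}\Gamma$ we have $\liminf\langle x,J_nx\rangle\ge2\gamma R(y-s)^2\langle x,y\rangle^2$. If $\operatorname{supp}\Gamma$ has positive surface measure, then $J_n\to I$.*

For every $\theta>1$ there is also a bias, because the kernel has no cusp to absorb the pull.

**Theorem 5.** *Let $1<\theta\le2$. Let $\Gamma'$ be a probability measure on $\mathbb S$ with $s\in\operatorname{supp}\Gamma'$, $\Gamma'(\{s\})=0$ and*
$$\zeta:=\Pi\int R(s-y)\nabla R(s-y)\,\Gamma'(dy)\ne0 .$$
*For all but countably many $\mu\in(0,1)$, there are infinitely many $m$ with the following property. If $\Gamma_n\Rightarrow\mu\delta_s+(1-\mu)\Gamma'$, $m_n=m$ and $w_n\to s$, then $\liminf\operatorname{dist}(s,T_n(w_n))>0$.*

Letting $m_n$ run through these values slowly enough gives $t_n\to0$, $u_n^\theta t_n\to\infty$ and $u_n\operatorname{dist}(s,T_n(s))\to\infty$. The restriction $\theta\le1$ in Theorem 1 is therefore sharp.

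## 4. Applications to linear factor models

We consider the model of Avella Medina et al. (2022), including the contamination used in their simulations:
$$X=\sum_{k=1}^pZ_ka^{(k)}+\sigma Z_0G,\qquad\sigma\ge0 .$$
The vectors $a^{(k)}$ are nonzero and nonnegative, with distinct directions $s_k$. The variables $Z_0,\dots,Z_p$ are i.i.d. and nonnegative, with $\mathbb P(Z_0>z)\sim c_\alpha z^{-\alpha}$. The vector $G$ is independent of them and consists of the absolute values of $d$ independent standard normal variables.

By Breiman's lemma and the closure of regular variation under independent sums (see Resnick, 2007), $X$ is regularly varying. Its spectral measure $\Gamma$ is the normalization of
$$\sum_{k=1}^p\|a^{(k)}\|^\alpha\delta_{s_k}+\sigma^\alpha\,\mathbb E\|G\|^\alpha\,\mathrm{Unif}(\mathbb S\cap[0,\infty)^d),$$
and $u^\alpha\mathbb P(\|X\|>u)$ converges to $c_\alpha$ times the total mass of this measure.

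Let $u_n\to\infty$ and $nu_n^{-\alpha}\to\infty$. Among $n$ independent copies of $X$, let $N_n$ be the number with norm above $u_n$, and let $\Gamma_n$ be the empirical law of their directions. In this section $m_n$ is deterministic and all limits are in probability.

**Proposition 1.** *There is a cluster at each $s_k$. Its shape $\nu_k$ is the law of $\Pi_k(X-Z_ka^{(k)})/W_\alpha$. Here $\Pi_k$ projects onto $s_k^\perp$, and $W_\alpha$ is an independent standard Pareto$(\alpha)$ variable.*

For $\sigma=0$ this law was found in Theorem 4.1 of Avella Medina et al. (2021). The support of $\nu_k$ is star-shaped, so its spatial median is unique. For the exponential kernel, collapse therefore means that the preimages of the cluster equal
$$s_k+u_n^{-1}\operatorname{med}(\nu_k)+o_P(u_n^{-1}).$$

**Theorem 6.** *Let $\sigma>0$, $\theta<2$ and $m_n^*=u_n^{\theta(d-1)/(d-1+\theta)}$.*

*(i) If $\theta\le1$, $m_n\to\infty$ and $m_n=o(\min\{m_n^*,nu_n^{-\alpha}\})$, then every cluster collapses.*

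*(ii) If $m_n/m_n^*\to\infty$, then every cluster is reproduced.*

**Theorem 7.** *Let $\sigma=0$, $p\ge2$ and $\theta<2$.*

*(i) If $m_n=p$, and either $\theta\le1$ or $\theta<\alpha$, then every cluster collapses.*

*(ii) If $\alpha<\theta\le1$, then every cluster collapses for each fixed $m_n=m\ge p$.*

*(iii) If $\alpha>\theta$ and $m_n\to\infty$, however slowly, then every cluster is reproduced.*

Contamination and very heavy tails thus protect against keeping too many components. Both supply eigenvalues much larger than $u_n^{-\theta}$, which are selected before those that describe the bulk of a cluster.

Theorem 4 covers the Gaussian kernel. If $\sigma>0$ and $m_n\to\infty$, distances within each cluster are asymptotically unchanged. If $\sigma=0$ and $m_n\ge p\ge2$, they shrink at most by a constant factor, because $\nu_k$ is carried by the span of the vectors $\Pi_ks_l$.

## 5. Practical considerations

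Theorem 1 suggests a simple rule: use the exponential kernel and keep the eigenvalues above $u_n^{-1/2}$. This makes every cluster collapse in all the models of Section 4. It needs no knowledge of $p$, $\alpha$ or $\sigma$, and no gap in the screeplot. Collapse removes the scatter of a cluster, but the common offset $u_n^{-1}\operatorname{med}(\nu_k)$ remains.

Exact maximization is not required. The proofs of Theorems 1–3 apply to any $v_n$ whose criterion is within $o(u_n^{-\theta})$ of the maximum.

Our results are asymptotic, with $d$ and $\gamma$ fixed, and we have not studied finite samples numerically. We also do not determine the effect of overestimating $p$ when $\sigma=0$ and $\alpha=\theta$, or the full range of cutoffs that give collapse when $1<\theta<2$.

## Appendix

Below, $C$ denotes a finite constant that may change from line to line.

### Proof of Theorem 2

(i) As in (4), $[f_w-f_{w'}]\le\gamma\|g_w-g_{w'}\|_\infty$, so $W$ is open. By dominated convergence, as $v\to s$ in $\mathbb S$,
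$$f_w(s)-f_w(v)=\gamma\mu g_w(s)\|v-s\|-\gamma\langle b(w),v-s\rangle+o(\|v-s\|).$$
Hence $\|b(w)\|<\mu g_w(s)$ on $W$.

The empirical criterion for $w_n$ has the form $f_n=U_ng_n$ with $\|g_n-g_w\|_n\to0$. In cases (a) and (b), $g_n$ is the empirical version of $g_{w_n}$, and it converges to $g_w$ in $\mathcal H$ because $\mathscr C_n\to\mathscr C$ and $\lambda_m>\lambda_{m+1}$. In case (c), $g_n=P_n\phi(w_n)$ and $\|Q_n\phi(w_n)\|_n^2\le t_n$. Thus $f_n-U_ng_w$ tends to zero both uniformly and in the seminorm $[\cdot]$. Since $U_ng_w=\mathscr C_ng_w\to f_w$ uniformly, and $s$ is the unique maximizer of $f_w$, the preimages converge to $s$.

Take $r_n=u_n^{-1/2}$ and $\delta>0$ with $\Gamma(\|y-s\|=\delta)=0$. Split the integral $U_ng_w$ into three parts.

- The part over $B_n$ differs from $\mu g_w(s)\bar\phi_n$ by $o(1)$ in seminorm, by (3), (4) and the continuity of $g_w$.
- The part over $A_{n,\delta}$ has seminorm at most $\gamma\|g_w\|_\infty\Gamma_n(A_{n,\delta})$.
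- The remaining part has second derivatives bounded near $s$, uniformly in $n$. Its tangential gradient at $s$ converges to the contribution of $\{\|y-s\|>\delta\}$ to $\gamma b(w)$.

Letting $\delta\to0$, we find that for every sequence $v_n\to s$ in $\mathbb S$,
$$f_n(s)-f_n(v_n)=\mu g_w(s)\bigl(\bar\phi_n(s)-\bar\phi_n(v_n)\bigr)-\gamma\langle b(w),v_n-s\rangle+o(\|v_n-s\|).$$
If $u_n\|v_n-s\|\to\infty$ along a subsequence, the right side is eventually positive by Lemma 1(b), so $v_n$ is not a maximizer. If $u_n(v_n-s)\to z$, then $u_n$ times the right side converges to $\gamma\{\mu g_w(s)\Lambda(z)-\langle b(w),z\rangle\}$ by Lemma 1(a). Comparison with the points (7) completes the proof of (i).

(ii) The map $g\mapsto\int g\phi\,d\Gamma$ is injective on $L^2(\Gamma)$. Hence the functions $\lambda_j^{-1/2}\varphi_j$ with $\lambda_j>0$ form an orthonormal basis of that space. In case (a), $g_s$ is the projection of $\mathbf 1_{\{s\}}/\mu$ onto the first $m$ of them. Therefore
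$$\|g_s-\mathbf 1_{\{s\}}/\mu\|^2_{L^2(\Gamma)}=1/\mu-g_s(s),$$
which decreases to zero, and $[f_s-\phi(s)]\le\gamma(1/\mu-g_s(s))^{1/2}$. In case (c), $[f_s-\mu\phi(s)]\le\gamma\int_{y\ne s}R(y-s)\,\Gamma(dy)$. Both claims now follow from (1). $\square$

### Proof of Theorem 3

Let $\mathcal F$ be the space of functions $F$ with $F-F(0)\in\mathcal B$, and put $|F|_{\mathcal B}=\|F-F(0)\|_{\mathcal B}$. Define
$$\phi_n(x)=u_n^{\theta/2}\phi(s+x/u_n),\qquad (I_nh)(x)=\langle h,\phi_n(x)\rangle,\qquad x\in\mathbb R^d.$$

**Lemma 2.** *Let $\theta<2$.*

*(a) Every $F\in\mathcal H$ belongs to $\mathcal F$, and $F=I_nh_n$ for some $h_n\in\mathcal H$ with $\|h_n\|\to|F|_{\mathcal B}$.*

*(b) For $F\in\mathcal F$ there are compactly supported $F_k\in\mathcal H$ with $F_k(0)=F(0)$ and $|F_k-F|_{\mathcal B}\to0$. If $F\in L^2(\nu)$, they also converge to $F$ in $L^2(\nu)$.*

*(c) We have $|I_nh(x)-I_nh(z)|\le\sqrt{2\gamma}\,\|h\|\,\|x-z\|^{\theta/2}$. If $(h_n)$ is bounded and $I_nh_n\to F$ pointwise, then $F\in\mathcal F$ and $|F|_{\mathcal B}\le\liminf\|h_n\|$.*

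*(d) The form $\mathcal E$ is closed and densely defined. On its domain, $|f(x)-\mathbb Ef(S)|\le C_x(\|f\|_{\mathcal B}+\mathcal E(f)^{1/2})$.*

*Proof.* We use the spectral descriptions of the two spaces. Elements of $\mathcal H$ are the real functions $\int e^{i\langle\omega,x\rangle}a(\omega)\,d\omega$ with finite squared norm $\int|a|^2/\rho$. Elements of $\mathcal B$ are the real functions $\int(e^{i\langle\omega,x\rangle}-1)a(\omega)\,d\omega$ with finite squared norm $\int|a|^2/\rho_\infty$. By (2), $\rho(\omega)\asymp(1+\|\omega\|)^{-d-\theta}$. In particular $|F|_{\mathcal B}\le C\|F\|$ on $\mathcal H$. Also $|F(L\,\cdot)|_{\mathcal B}=L^{\theta/2}|F|_{\mathcal B}$ for $L>0$.

(a) Take $h_n=u_n^{-\theta/2}F(u_n(\cdot-s))$. By (2) and dominated convergence,
$$\|h_n\|^2=\int\frac{|a(\omega)|^2}{u_n^{d+\theta}\rho(u_n\omega)}\,d\omega\to\int\frac{|a|^2}{\rho_\infty}.$$

(b) Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Splitting the spectral integral at $\|\omega\|=1$ gives $F=F(0)+f_1+f_2-f_2(0)$, with $|f_2(0)|\le\|f_2\|\le C|F|_{\mathcal B}$. The low frequency part $f_1$ vanishes at $0$. Each of its derivatives of positive order is bounded by $C|F|_{\mathcal B}$, because $\int_{\|\omega\|\le1}\|\omega\|^2\rho_\infty<\infty$. Multiplication by $\chi$ is bounded on the Sobolev space $\mathcal H$, so
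$$\|\chi F\|\le C(|F|_{\mathcal B}+|F(0)|).$$
Apply this to $F(L\,\cdot)$ and rescale. The functions $\chi(\cdot/L)F$ then lie in $\mathcal H$ and satisfy
$$|\chi(\cdot/L)F|_{\mathcal B}\le C\bigl(|F|_{\mathcal B}+L^{-\theta/2}|F(0)|\bigr).$$
As $L\to\infty$ they converge to $F$ pointwise, and hence weakly in $\mathcal B$ after subtracting $F(0)$. They also converge in $L^2(\nu)$ if $F\in L^2(\nu)$. By Mazur's lemma, suitable convex combinations with $L\ge k$ have the required properties.

(c) The first claim follows from $\|\phi_n(x)-\phi_n(z)\|^2\le2\gamma\|x-z\|^\theta$. If $\sum c_i=0$, then
$$\Bigl\|\sum c_i\phi_n(x_i)\Bigr\|^2\to-\gamma\sum_{i,j}c_ic_j\|x_i-x_j\|^\theta=\Bigl\|\sum c_i\xi(x_i)\Bigr\|_{\mathcal B}^2 .$$
Hence $|\sum c_iF(x_i)|\le\liminf\|h_n\|\cdot\|\sum c_i\xi(x_i)\|_{\mathcal B}$. Since $\xi(0)=0$, the same bound holds for $F-F(0)$ with arbitrary coefficients. The Riesz theorem gives the second claim.

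(d) Density follows from (b). Convergence in $\mathcal B$ implies pointwise convergence, so
$$\mathcal E(f)=\frac\mu2\iint(f(x)-f(z))^2\,\nu(dx)\,\nu(dz)$$
is lower semicontinuous by Fatou's lemma. Thus $\mathcal E$ is closed. Now suppose that $|F(x)-F(z)|\le H\|x-z\|^{\theta/2}$, and that a measure $\eta$ charges a ball $K$. Averaging over $z\in K$ gives
$$|F(x)|\le H\sup_{z\in K}\|x-z\|^{\theta/2}+\eta(K)^{-1/2}\|F\|_{L^2(\eta)}. \tag{9}$$
Apply this with $F=f-\mathbb Ef(S)$, $H=\sqrt{2\gamma}\|f\|_{\mathcal B}$ and $\eta=\nu$. $\square$

We now prove the theorem. Fix finitely many real numbers $c_i$ and convergent sequences $x_{n,i}\to x_i$. Put $\ell_n=\sum c_i\phi_n(x_{n,i})$, and let $\sigma_n$ be the spectral measure of the vector $\ell_n$ for the operator $u_n^\theta\mathscr C_n$. Let $\tilde\Gamma_n$ be the image of $\Gamma_n$ under $y\mapsto u_n(y-s)$, so that $\tilde\Gamma_n\to\mu\nu$ vaguely.

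*Step 1: resolvents.* For $r>0$,
$$\int\frac{\sigma_n(d\lambda)}{r+\lambda}=\max_{h\in\mathcal H}\Bigl\{2\sum c_i\,I_nh(x_{n,i})-r\|h\|^2-\int(I_nh)^2\,d\tilde\Gamma_n\Bigr\}. \tag{10}$$
We claim that this converges to
$$\sup_{F\in\mathcal F\cap L^2(\nu)}\Bigl\{2\sum c_iF(x_i)-r|F|_{\mathcal B}^2-\mu\int F^2\,d\nu\Bigr\}. \tag{11}$$

By Lemma 2(b), the supremum may be restricted to compactly supported $F\in\mathcal H$. For such $F$, insert the functions $h_n$ of Lemma 2(a) into (10). Vague convergence shows that the lower limit of (10) is at least (11).

Conversely, let $h_n$ attain the maximum in (10), and put $F_n=I_nh_n$. Choose an open ball $K$ with $\nu(K)>0$, so that $\liminf\tilde\Gamma_n(K)>0$. The maximum is nonnegative, so (9) and Lemma 2(c) give
$$r\|h_n\|^2+\|F_n\|^2_{L^2(\tilde\Gamma_n)}\le C\bigl(\|h_n\|+\|F_n\|_{L^2(\tilde\Gamma_n)}\bigr).$$
Both norms are therefore bounded, and $(F_n)$ is locally bounded and equicontinuous. Every subsequence has a further subsequence converging locally uniformly to some $F$. Along it, $|F|_{\mathcal B}\le\liminf\|h_n\|$ by Lemma 2(c), and $\mu\int F^2d\nu\le\liminf\int F_n^2\,d\tilde\Gamma_n$ by vague convergence. This proves the claim.

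*Step 2: spectral measures.* Let $L(f)=\sum c_i(f(x_i)-\mathbb Ef(S))$. By Lemma 2(d), $L(f)=\langle k,(I+D)^{1/2}f\rangle_{\mathcal B}$ for some $k\in\mathcal B$. Let $\sigma_\infty$ be the spectral measure of $k$ for $D$, multiplied by $1+\lambda$. Then $\sigma_\infty$ has atoms only at eigenvalues of $D$. Moreover, $\sigma_\infty[0,\tau]$ is the squared norm of $L$ on $\mathcal B_\tau$, that is,
$$\sigma_\infty[0,\tau]=\Bigl\|\sum c_i\xi_\tau(x_i)\Bigr\|_{\mathcal B}^2. \tag{12}$$
In (11), write $F=f-\mathbb Ef(S)+b$ with $f\in\mathcal B$ and $b\in\mathbb R$. The two maximizations separate, and Step 1 becomes
$$\int\frac{\sigma_n(d\lambda)}{r+\lambda}\to\int\frac{\sigma_\infty(d\lambda)}{r+\lambda}+\frac{(\sum c_i)^2}{\mu},\qquad r>0 .$$
By the Stone–Weierstrass theorem, the functions $(1+\lambda)/(r+\lambda)$, $r>0$, span a dense subspace of $C[0,\infty]$. Hence $\sigma_n(d\lambda)/(1+\lambda)$ converges weakly on $[0,\infty]$ to $\sigma_\infty(d\lambda)/(1+\lambda)$ plus an atom at infinity. In particular, $\sigma_n\to\sigma_\infty$ vaguely on $[0,\infty)$. By the definition of a cutoff,
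$$\sigma_n[0,u_n^\theta t_n)\le\|Q_n\ell_n\|^2\le\sigma_n[0,u_n^\theta t_n]. \tag{13}$$

*Step 3: preimages.* Put $x_n=u_n(w_n-s)$ and $z_n=u_n(v_n-s)$. Since $w_n$ is a competitor in the definition of $T_n(w_n)$, we have $\|\phi(v_n)-\phi(w_n)\|\le2\|Q_n\phi(w_n)\|$. By (1),
$$\kappa\|z_n-x_n\|^\theta\le2\|Q_n\phi_n(x_n)\|^2. \tag{14}$$

In case (i), $\sigma_\infty\{\tau\}=0$. Then (12), (13) and polarization give
$$\langle Q_n\phi_n(x_n),\phi_n(z_n')\rangle\to\langle\xi_\tau(x),\xi_\tau(z')\rangle_{\mathcal B}\qquad\text{whenever }z_n'\to z' .$$
In particular, $(z_n)$ is bounded by (14). The point $z_n$ minimizes
$$u_n^\theta\bigl\{1-R((z-x_n)/u_n)\bigr\}+\langle Q_n\phi_n(x_n),\phi_n(z)\rangle$$
over $z\in u_n(\mathbb S-s)$. Passing to the limit, with the competitors (7), proves (i).

In case (ii), every $f\in\mathcal B_0=\ker D$ is constant on $\operatorname{supp}\nu$, so $\xi_0(x)=0$. By (12) and (13), $\limsup\|Q_n\phi_n(x_n)\|^2\le\sigma_\infty\{0\}=0$, and (14) gives $z_n\to x$. The cluster is then reproduced, by Skorokhod's representation for $\nu_n\Rightarrow\nu$ and bounded convergence. $\square$

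### Proof of Theorem 4

We have $\|Q_n\mathscr C\|\le t_n+\|\mathscr C_n-\mathscr C\|\to0$, so $Q_n\to0$ strongly on $(\ker\mathscr C)^\perp$. The kernel of $\mathscr C$ consists of the functions that vanish on $\operatorname{supp}\Gamma$. Hence $Q_n\phi(y)\to0$ for $y\in\operatorname{supp}\Gamma$. In particular $Q_n\phi(w_n)\to0$, and the inequality $\|\phi(v_n)-\phi(w_n)\|\le2\|Q_n\phi(w_n)\|$ gives $v_n\to s$. Likewise $v_n'\to s$.

The map $\Phi(x)=\phi(x+(1-\|x\|^2)^{1/2}s)$ is smooth from a neighbourhood of $0$ in $E$ into $\mathcal H$, and $\|\Phi'(0)x\|^2=2\gamma\|x\|^2$. Define
$$J_n=(2\gamma)^{-1}\Phi'(0)^*P_n\Phi'(0),\qquad H_n(x,z)=\nabla_z\langle P_n\Phi(x),\Phi(z)\rangle .$$
Since $\|P_n\|\le1$, the derivatives of $H_n$ are equicontinuous. At $(0,0)$, the derivative in $x$ is $2\gamma J_n$. The derivative in $z$ tends to $-2\gamma I$, because $P_n\phi(s)\to\phi(s)$. The function $H_n$ vanishes at $(\Pi w_n,\Pi v_n)$ and at $(\Pi w_n',\Pi v_n')$. Subtracting gives
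$$0=J_n\Pi(w_n-w_n')-\Pi(v_n-v_n')+o(\|w_n-w_n'\|+\|v_n-v_n'\|).$$
The expansion follows, since $(I-\Pi)(v_n-v_n')=o(\|v_n-v_n'\|)$.

For $y\in\operatorname{supp}\Gamma$,
$$\|P_n\Phi'(0)x\|\ge|\langle\Phi'(0)x,P_n\phi(y)\rangle|\to2\gamma R(y-s)|\langle x,y\rangle|,$$
which is the lower bound on $J_n$. Finally, the elements of $\mathcal H$ are real analytic. If $\operatorname{supp}\Gamma$ has positive surface measure, those in $\ker\mathscr C$ vanish on all of $\mathbb S$ and so are orthogonal to $\Phi'(0)x$. Then $Q_n\Phi'(0)x\to0$ for all $x\in E$, and $J_n\to I$. $\square$

### Proof of Theorem 5

Let $\mathscr C'$ be the covariance operator of $\Gamma'$, and let $c=\mu/(1-\mu)$. Then $\mathscr C$ is proportional to $\mathscr C'+c\,\phi(s)\otimes\phi(s)$. Let $\sigma'$ be the spectral measure of $\phi(s)$ for $\mathscr C'$. It has no atom at zero, because $s\in\operatorname{supp}\Gamma'$. It has infinitely many atoms. Otherwise $\phi(s)=\mathscr C'h$ for some $h$, which would give $\delta_s=h\Gamma'$, contrary to $\Gamma'(\{s\})=0$.

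Between consecutive atoms, $N(\lambda)=\int(\lambda-t)^{-1}\sigma'(dt)$ decreases from $+\infty$ to $-\infty$. So $N(\lambda)=1/c$ has infinitely many positive roots. Put
$$k=\int\langle\zeta,\nabla R(s-y)\rangle\phi(y)\,\Gamma'(dy),\qquad H(\lambda)=\langle k,(\lambda-\mathscr C')^{-1}\phi(s)\rangle .$$
The function $H$ extends analytically to the connected set $\mathbb C\setminus\operatorname{spec}\mathscr C'$, and $\lambda H(\lambda)\to\|\zeta\|^2>0$ at infinity. Its zeros, together with $\operatorname{spec}\mathscr C'$, thus form a countable set. For all but countably many $c$, none of the roots lies in that set.

Fix such a $c$ and a root $\lambda$, and let $h=(\lambda-\mathscr C')^{-1}\phi(s)$. Then $h(s)=1/c$, so $h$ is an eigenfunction of $\mathscr C$. Its eigenvalue is simple, because any eigenfunction $\tilde h$ for it satisfies $(\lambda-\mathscr C')\tilde h=c\tilde h(s)\phi(s)$. Since $\theta>1$, $R$ is continuously differentiable with $\nabla R(0)=0$. All eigenfunctions with positive eigenvalue are therefore continuously differentiable, and $\lambda h=\mathscr C'h+\phi(s)$ gives
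$$\lambda\langle\zeta,\nabla h(s)\rangle=H(\lambda)\ne0 .$$

We have found infinitely many $j$ for which $\lambda_j$ is simple and $\varphi_j(s)\langle\zeta,\nabla\varphi_j(s)\rangle\ne0$. For $m=j-1$ or $m=j$, the function $\sum_{i\le m}\varphi_i(s)\varphi_i$ then has a nonzero tangential derivative at $s$. Its closed set of maximizers on $\mathbb S$ does not contain $s$. Since $\lambda_m>\lambda_{m+1}$, the criteria $P_n\phi(w_n)$ converge uniformly to this function, and the claim follows. $\square$

### Proof of Proposition 1

Write $X=uYs_k+V_k$, where $Y=\|a^{(k)}\|Z_k/u$ is independent of $V_k=X-Z_ka^{(k)}$. Fix $\varepsilon>0$ and a value of $V_k$. Uniformly in $Y\ge1+\varepsilon$, we have $\|X\|>u$ for large $u$, and
$$u(X/\|X\|-s_k)-\Pi_kV_k/Y\to0 .$$
Also $u^\alpha\mathbb P(Y\in\cdot)$ converges weakly on $[1+\varepsilon,\infty)$ to $c_\alpha\|a^{(k)}\|^\alpha\mathbb P(W_\alpha\in\cdot)$. Apply Fatou's lemma in $V_k$ and let $\varepsilon\to0$. For nonnegative $F\in C_c(\mathbb R^d)$ this gives
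$$\liminf_{u\to\infty}\mathbb E\bigl[F(u(X/\|X\|-s_k))\,\big|\,\|X\|>u\bigr]\ge\Gamma(\{s_k\})\int F\,d\nu_k .$$
By the portmanteau theorem, every vague limit point of these conditional laws has total mass at most $\Gamma(\{s_k\})$. They therefore converge vaguely to $\Gamma(\{s_k\})\nu_k$. Given $N_n$, the extremal directions are i.i.d., and $N_n\to\infty$ in probability. Chebyshev's inequality transfers both this limit and the weak limit $\Gamma$ to $\Gamma_n$. $\square$

### Proof of Theorem 6

By choosing the cutoff suitably, Theorems 1 and 3 give two criteria:
$$\theta\le1,\quad\lambda_{n,m_n+1}\to0,\quad u_n^\theta\lambda_{n,m_n}\to\infty\quad\Longrightarrow\quad\text{collapse}, \tag{15}$$
$$u_n^\theta\lambda_{n,m_n+1}\to0\quad\Longrightarrow\quad\text{reproduction}. \tag{16}$$
For any set $S_0\subset\mathbb S$ of at most $m$ points, the optimality of principal subspaces and (1) give
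$$\sum_{j>m}\lambda_{n,j}\le2\gamma\int\operatorname{dist}(y,S_0)^\theta\,\Gamma_n(dy). \tag{17}$$
Put $q=d-1$ and let $S_0$ be a net of mesh $Cm^{-1/q}$. Then $m\lambda_{n,2m}\le Cm^{-\theta/q}$, so $\lambda_{n,m}\le Cm^{-1-\theta/q}$ for all $m$ and $n$. With (16), this proves (ii).

For (i), it remains to prove a matching lower bound for $m=m_n=o(nu_n^{-\alpha})$. The event $\{\|\sum_kZ_ka^{(k)}\|\le u,\ \sigma Z_0>u\}$ has probability of order $u^{-\alpha}$. Given values of $Z_0,\dots,Z_p$ in this event, $X/(\sigma Z_0)$ is a shift of $G$ by a vector of norm at most one. Its density on $[2,3]^d$ is bounded below, and there $\|X\|>u$. For large $n$, the law of an extremal direction therefore dominates a fixed multiple of surface measure on a fixed cap.

In the concentric cap of half the radius, choose $2m$ points $y_j$ at mutual distances above $4\ell$, where $\ell=c_1m^{-1/q}\le1$. The ball of radius $\ell$ about each $y_j$ has probability at least $c_2/m$. Here $c_1,c_2>0$ are constants. Given $N_n$, the $\Gamma_n$-mass of such a ball is below $c_2/(2m)$ with probability at most $4m/(c_2N_n)$, by Chebyshev's inequality. By Markov's inequality, with probability tending to one, at least $m$ of the balls have mass at least $c_2/(2m)$.

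Take a smooth $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Let $h=\sum b_j\chi((\cdot-y_j)/\ell)$, the sum running over $m$ such balls. The supports are disjoint, so
$$\int h^2\,d\Gamma_n\ge\frac{c_2}{2m}\sum b_j^2 .$$
For the same reason, the squared Sobolev norms of $h$ of orders $0$ and $d$ are at most $C\ell^d\sum b_j^2$ and $C\ell^{-d}\sum b_j^2$. Interpolating to order $(d+\theta)/2$ gives $\|h\|^2\le C\ell^{-\theta}\sum b_j^2$. The min–max principle now yields $\lambda_{n,m}\ge C^{-1}m^{-1-\theta/q}$, and (15) applies. $\square$

### Proof of Theorem 7

Here $\mathscr C$ has rank $p$, so $\lambda_{n,p}\to\lambda_p>0$ and $\lambda_{n,p+1}\to0$. For $\theta\le1$, part (i) follows from (15).

Suppose that $\alpha>\theta$, and let $S_0=\{s_1,\dots,s_p\}$. If $\|X\|>u$, then $\|a^{(k)}\|Z_k>u/p$ for some $k$, and $\|X/\|X\|-s_k\|\le2\|V_k\|/u$. By independence,
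$$\mathbb E\bigl[\operatorname{dist}(X/\|X\|,S_0)^\theta;\ \|X\|>u\bigr]\le\sum_k(2/u)^\theta\,\mathbb E\|V_k\|^\theta\,\mathbb P(\|a^{(k)}\|Z_k>u/p)\le Cu^{-\theta-\alpha}.$$
Thus (17) gives $\sum_{j>p}\lambda_{n,j}=O_P(u_n^{-\theta})$. If $m_n\to\infty$, then $u_n^\theta\lambda_{n,m_n+1}=O_P(1/m_n)$, and (16) proves (iii).

To finish (i), note that $\nu_k$ has a finite moment of order $\theta$. By Theorem 3 and (8), the cutoff $\tau u_n^{-\theta}$ makes every cluster collapse once $\tau$ is large enough. This cutoff selects exactly $p$ components with a probability whose lower limit tends to one as $\tau\to\infty$. This proves (i).

For (ii), fix $m\ge p$ and consider the cluster at $s_1$. Let $\mathcal V\subset C_c^\infty(\mathbb R^d)$ have dimension $m$. Lemma 2(a), Definition 1 and the min–max principle give
$$\liminf_{n\to\infty}u_n^\theta\lambda_{n,m}\ge\min_{F\in\mathcal V\setminus\{0\}}\frac{\Gamma(\{s_1\})\int F^2\,d\nu_1}{|F|_{\mathcal B}^2}. \tag{18}$$
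Since $\Pi_1a^{(2)}\ne0$, Breiman's lemma shows that $r^\alpha\nu_1(\|x\|>r)$ has a positive finite limit. Take a smooth $\chi$ supported in $\{1/2<\|x\|<2\}$ and equal to $1$ on $\{1\le\|x\|\le3/2\}$. Let $\mathcal V$ consist of the functions $F=\sum_{j=1}^mb_j\chi(\cdot/(4^jL))$. The summands have disjoint supports. For large $L$, with $C$ depending on $m$,
$$\int F^2\,d\nu_1\ge C^{-1}L^{-\alpha}\sum b_j^2,\qquad |F|_{\mathcal B}^2\le CL^{-\theta}\sum b_j^2 .$$
As $\alpha<\theta$, the right side of (18) tends to infinity with $L$. Hence $u_n^\theta\lambda_{n,m}\to\infty$, and (15) applies. $\square$
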